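# Less Than No Regret: Power Control under Band-Limited Demands and a Sharp Entropy Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—The continuous-time Foschini–Miljanic (FM) power control dynamics are known to perform asymptotically no worse than the best fixed transmit power. We ask how much better they perform when the power that a link requires is band-limited to $[-\Omega,\Omega]$, bounded, and bounded away from zero, but otherwise arbitrary. For adaptation rate $\mu$, the worst-case ratio between the excess loss of FM and that of the best fixed power is asymptotic to $(\Omega/\mu)^2/(2-2\log 2)$ as $\Omega/\mu\to0$, whatever the depth of the fluctuations. FM can pay a ramping cost $\lambda\dot p^2/p$ and still have no regret, at every adaptation rate, if and only if $\lambda\Omega^2\le1-\log2$. When powers are updated once per frame of length $\tau$ and losses are averaged over the offset of the frame clock, the critical step size for no regret is asymptotic to $(\Omega\tau)^2$ as $\Omega\tau\to0$. These results rest on a sharp reverse logarithmic Sobolev inequality: the Fisher information of a nonnegative trigonometric polynomial of degree $n$ is at most $n^2/(1-\log2)$ times its entropy.**

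## I. Introduction

Distributed power control lets each wireless link meet a signal to interference-plus-noise ratio (SINR) target using only its own feedback. The standard scheme, due to Foschini and Miljanic [1], was first analyzed for static channels [1, 2] and later for ergodic ones [3]. Stiakogiannakis, Mertikopoulos and Touati [4] removed all statistical assumptions. They introduced a convex loss that is minimized when the SINR target is met, and proved that the FM dynamics have *no regret*: their cumulative loss exceeds that of any given fixed power by at most a constant.

The authors of [4] also observed that the regret is typically negative. The size of this margin matters, because it must pay for whatever the continuous-time model omits, such as the cost of changing power and the lag of frame-by-frame feedback. Under arbitrary variations no margin can be promised, since FM averages out fast oscillations and then behaves like a fixed power. Fluctuations caused by motion, however, have a finite Doppler bandwidth.

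In this paper, we ask *by how much FM beats the best fixed power when the required power is band-limited*. Our answer is governed by the constant

$$c=1-\log2=0.3068\ldots$$

We determine the worst-case competitive ratio of FM to leading order for slow variations, and the exact ramping price that FM can afford at all adaptation rates. For the framed algorithm with a random clock offset, we determine to leading order the smallest step size that preserves the no-regret property. None of these quantities depends on the dynamic range of the required power.

Regret has also been studied for power control in static networks [5] and for multi-antenna systems [6, 7]. In online optimization, dynamic regret is usually bounded in terms of the path length of the minimizers [8, 9]. Under persistent fading such bounds are linear in time, and they do not compare the algorithm's loss with that of a fixed action. Linear negative regret has been exhibited on particular sequences [10], and the tension between regret and movement costs is examined in [11]. By contrast, we need a margin that is uniform over a class of environments.

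This leads to an extremal problem. The margin of FM is the entropy of its power trajectory, while the costs above are governed by the trajectory's Fisher information. Bernstein's $L^2$ inequality bounds the latter by the former only with a constant proportional to the dynamic range. The closest sharp result that we know is the entropy conjecture of Agler and McCarthy [12], proved by Lei and Zhang [13] and extended to other exponents by Zhang [14]. It gives the bound we need for $|h|^2$ when *all zeros of the polynomial $h$ lie on the unit circle*, a hypothesis that no nonconstant positive power trajectory satisfies. We prove the sharp bound with no hypothesis on the zeros, by a different argument based on Frenkel's formula for quantum relative entropy [15]. We then adapt the method of [13] to pass from derivatives to finite lags.

### Paper Outline

Section II describes the model and reduces it to periodic demands. Section III proves the entropy inequality and derives its consequences for power control. Section IV evaluates the bounds at pedestrian speeds.

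## II. System Model and Problem Formulation

Consider a connection $k$ with channel gains $g_{kj}(t)$, noise power $\sigma_k^2(t)$ and SINR target $\gamma_k^*(t)$. Its *demand* is the power that meets the target exactly:

$$q(t)=\frac{\gamma_k^*(t)}{g_{kk}(t)}\Big(\sigma_k^2(t)+\sum\nolimits_{j\ne k}g_{kj}(t)p_j(t)\Big).$$

Dropping the index $k$, the loss of [4] is $\ell(p;t)=p-q(t)\log p$, and the FM dynamics with adaptation rate $\mu>0$ are

$$\dot p=\mu(q-p),\qquad p(0)>0. \tag{FM}$$

The rate is normalized to $\mu=1$ in [4].

In practice, powers are updated once per frame of length $\tau$, with a step size $\beta\in(0,1]$:

$$p(t+\tau)=(1-\beta)p(t)+\beta q(t),\qquad p\equiv p(0)\text{ on }[0,\tau). \tag{DFM}$$

The case $\beta=1$ is the classical iteration $p\leftarrow p\gamma^*/\gamma$, where $\gamma$ is the measured SINR. We impose (DFM) for all real $t\ge0$ and integrate losses over $t$. Equivalently, the iteration runs at the times $(j+U)\tau$, with $U$ uniform on $[0,1)$, and all losses are averaged over the clock offset $U$.

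We write $\mathcal B_\Omega$ for the class of continuous demands $q:\mathbb R\to(0,\infty)$ that are bounded, bounded away from zero, and have distributional Fourier transform supported in $[-\Omega,\Omega]$. Neither periodicity nor stationarity is assumed. The class covers, for example, the following situations:

1. A link with constant direct gain, target and noise is exposed to constant-power interferers with finitely many moving paths. If the Doppler shifts are at most $f_D$, then $\Omega=4\pi f_D$.
2. All links of a feasible network with constant gains and targets run (FM), and their noise levels lie in $\mathcal B_\Omega$. The system is linear, time-invariant and stable, so every demand lies in $\mathcal B_\Omega$ up to an exponentially decaying transient.

Fading of the direct gain is generally not covered, because $1/g_{kk}$ need not be band-limited.

Put $d(q,p)=q\log(q/p)-q+p$, so that $\ell(p;t)-\min\ell(\cdot\,;t)=d(q(t),p)$. The *excess losses* of the algorithm and of the best fixed power are

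$$L(T)=\int_0^T d(q,p)\,dt,\qquad L^*(T)=\min_{p^*>0}\int_0^T d(q,p^*)\,dt,$$

and the regret is $\operatorname{Reg}(T)=L(T)-L^*(T)$. The *competitive ratio* $\mathrm{CR}$ is the least constant such that

$$L(T)\le \mathrm{CR}\cdot L^*(T)+o(T)\quad\text{for every }q\in\mathcal B_\Omega.$$

Thus no regret on $\mathcal B_\Omega$ means $\mathrm{CR}\le1$, which holds for (FM) by [4].

Our first lemma reduces these quantities to averages over a period.

**Lemma 1.** *Let $q\in\mathcal B_\Omega$, and let $p$ follow (FM) or (DFM). For each $T\ge1$ there are $T$-periodic trigonometric polynomials $q_T,p_T$ that obey the same update equation for all real $t$ and are uniformly bounded above and away from zero. Their degree is at most $n$, where $\Omega_T=2\pi n/T\ge\Omega$ tends to $\Omega$. Replacing $(q,p)$ by $(q_T,p_T)$ changes $L(T)$, $L^*(T)$ and, for (FM), $\int_0^T\dot p^2/p$ by $O(\sqrt T)$.*

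*Proof:* Fix a Schwartz probability density $\psi$ with spectrum in $[-1,1]$. Put $\epsilon=T^{-1/2}$, let $\chi$ be the convolution of $\mathbf 1_{[0,T]}$ with $\epsilon\psi(\epsilon\,\cdot)$, and define

$$q_T(t)=\sum\nolimits_{j\in\mathbb Z}\chi(t+jT)\,q(t+jT).$$

By Poisson summation, $q_T$ has degree at most $n=\lceil(\Omega+\epsilon)T/2\pi\rceil$. The weights $\chi(t+jT)$ sum to one, so $q_T$ obeys the same bounds as $q$, and

$$\int_0^T|q-q_T|\le\|q\|_\infty\int_0^T(1-\chi)=O(\sqrt T).$$

Let $p_T$ be the periodic response to $q_T$. Both dynamics are linear, and their impulse responses are probability measures. Hence $\int_0^T|p-p_T|=O(\sqrt T)$. Finally, $d(q,p)$ and $\dot p^2/p=\mu^2(q-p)^2/p$ are Lipschitz on compact subsets of $(0,\infty)^2$, and the optimal $p^*$ is the mean demand. ■

Our bounds depend continuously on $\Omega$, so it suffices to prove them for periodic pairs $(q,p)$ with $\Omega=\Omega_T$. Write $\langle\cdot\rangle$ for the average over a period, and define

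$$\operatorname{Ent}(f)=\langle f\log f\rangle-\langle f\rangle\log\langle f\rangle,\qquad D_f(s)=\big\langle d(f(\cdot+s),f)\big\rangle .$$

For a periodic pair, $\langle p\rangle=\langle q\rangle$ and $L^*/T=\operatorname{Ent}(q)$. Substituting $q=p+\dot p/\mu$, or $q=p+(p(\cdot+\tau)-p)/\beta$, into $\langle q\log p\rangle$ gives

$$\frac{\operatorname{Reg}}{T}=\begin{cases}-\operatorname{Ent}(p)&\text{for (FM)},\\ -\operatorname{Ent}(p)+D_p(\tau)/\beta&\text{for (DFM)}.\end{cases} \tag{1}$$

Our lower bounds use $f=1+a\cos t$ with $0\le a\le1$. Put $\delta=\sqrt{1-a^2}$. The standard integrals $\langle\log f\rangle=\log\frac{1+\delta}2$ and $\langle a\cos t\,\log f\rangle=1-\delta$ give

$$\operatorname{Ent}(f)=1-\delta+\log\tfrac{1+\delta}2,\qquad \langle f'^2/f\rangle=1-\delta,\qquad D_f(s)=(1-\delta)(1-\cos s). \tag{2}$$

## III. Power Control and Negative Regret

We first treat the continuous-time dynamics with ramping costs. We then estimate the effect of finite lags, which yields the competitive ratio and the critical step size.

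### A. The entropy inequality

Our main tool is the following result.

**Theorem 1.** *Let $f\ge0$ be a nonzero $2\pi$-periodic trigonometric polynomial of degree at most $n$, where $n\ge1$. Then*

$$\Big\langle\frac{f'^2}{f}\Big\rangle\le\frac{n^2}{1-\log2}\operatorname{Ent}(f). \tag{3}$$

*Equality holds if and only if $f$ is constant or a multiple of $1+\cos(nt+t_0)$.*

We use Frenkel's formula [15], written after a change of variable. For matrices $\mathbf M\succeq0$ and $\mathbf A\succ0$,

$$\operatorname{tr}\big[\mathbf M(\log\mathbf M-\log\mathbf A)-\mathbf M+\mathbf A\big]=\int_0^1\operatorname{tr}(\xi\mathbf A-\mathbf M)_+\frac{d\xi}\xi+\int_1^\infty\operatorname{tr}(\mathbf M-\xi\mathbf A)_+\frac{d\xi}\xi, \tag{4}$$

where $(\cdot)_+$ denotes the positive part. We normalize the trace so that $\operatorname{tr}\mathbf I=1$.

*Proof:* The idea is to realize the values of $f$ as the eigenvalues of a matrix polynomial of degree one, which has a half-period symmetry that $f$ itself lacks. By homogeneity, assume $\langle f\rangle=1$.

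*Step 1: a matrix sinusoid.* Write $f=\sum_j f_je^{ijt}$, and let $\mathbf v(t)=n^{-1/2}(e^{-ijt})_{j=0}^{n-1}$. For $t_m=(\alpha+2\pi m)/n$, the vectors $\mathbf v(t_0),\dots,\mathbf v(t_{n-1})$ form an orthonormal basis. Define

$$\mathbf M(\alpha)=\sum_{m=0}^{n-1}f(t_m)\,\mathbf v(t_m)\mathbf v(t_m)^*\succeq0 .$$

Its $(j,l)$ entry is $\sum_b f_{j-l+bn}e^{ib\alpha}$, and only $b\in\{-1,0,1\}$ can contribute. Hence

$$\mathbf M(\alpha)=\mathbf A+\mathbf G(\alpha),\qquad \mathbf G(\alpha+\phi)=\mathbf G(\alpha)\cos\phi+\mathbf G'(\alpha)\sin\phi,$$

where $\mathbf A=(f_{j-l})\succ0$ is the Toeplitz matrix of $f$. In particular $\mathbf G(\alpha+\pi)=-\mathbf G(\alpha)$, so $-\mathbf A\preceq\mathbf G\preceq\mathbf A$.

Let $H(u)$ be the average over $\alpha$ of $\operatorname{tr}(\mathbf G(\alpha)-u\mathbf A)_+$, which vanishes for $u\ge1$. The average of $\operatorname{tr}\mathbf M\log\mathbf M$ is $\operatorname{Ent}(f)$. Averaging (4), with $\xi=1\pm u$, therefore gives

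$$\operatorname{Ent}(f)=\operatorname{tr}\mathbf A\log\mathbf A+\int_0^1\frac{2H(u)}{1-u^2}\,du. \tag{5}$$

Since $\operatorname{tr}\mathbf A=1$, the first term is nonnegative, and it vanishes only if $\mathbf A=\mathbf I$.

*Step 2: scalar coordinates.* With $\mathbf v=\mathbf v(t)$, define $A(t)>0$, $x(t)$ and $y(t)$ by

$$A=\mathbf v^*\mathbf A\mathbf v,\qquad Ax=\mathbf v^*\mathbf G(nt)\mathbf v,\qquad Ay=\mathbf v^*\mathbf G'(nt)\mathbf v .$$

Here $A=\sum_j(1-|j|/n)f_je^{ijt}$ is the Fejér mean of $f$. The vector $\mathbf v(t)$ is a unit eigenvector of $\mathbf M(nt)$ with eigenvalue $f(t)$. Thus $f=\mathbf v^*\mathbf M(nt)\mathbf v$, and the terms involving $\mathbf v'$ cancel when this is differentiated. We obtain

$$f=A(1+x),\qquad f'=nAy,\qquad x^2+y^2\le1. \tag{6}$$

The last relation, a classical inequality of Bernstein–Szegő type (cf. [16]), follows from $\mathbf v^*\mathbf M(nt+\phi)\mathbf v\ge0$ for all $\phi$.

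The trace of the positive part of a Hermitian matrix is at least the mean of the positive parts of its diagonal entries, in any orthonormal basis. Apply this to $\mathbf G(\alpha+\pi-\phi)-u\mathbf A$ in the basis $\mathbf v(t_m)$, and average over $\alpha$:

$$H(u)\ge\big\langle A\,(y\sin\phi-x\cos\phi-u)_+\big\rangle\qquad\text{for every }\phi. \tag{7}$$

*Step 3: averaging over directions.* The integral in (5) equals the integral of $H(u)(1-u^2)^{-3/2}$ over the half-disk $\{(u,v):u>0,\ u^2+v^2<1\}$. Use polar coordinates $(w,\phi)$, so that $u=w\cos\phi$, and apply (7) with this same $\phi$. This gives

$$\int_0^1\frac{2H(u)}{1-u^2}\,du\ge\Big\langle A\int_0^1 w\,K_w\,dw\Big\rangle,\qquad K_w=\int_{-\pi/2}^{\pi/2}\frac{(y\sin\phi-(x+w)\cos\phi)_+}{(1-w^2\cos^2\phi)^{3/2}}\,d\phi .$$

Clearly $K_w\ge0$. Suppose $y\ne0$, and put $z=x+w$, $b^2=1-w^2$ and $R=\sqrt{z^2+b^2y^2}$. The substitution $s=\tan\phi$ yields

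$$K_w=\int_{\mathbb R}\frac{(sy-z)_+}{(s^2+b^2)^{3/2}}\,ds=\frac{R-z}{b^2}=\frac{y^2}{R+z}.$$

By (6),

$$(1+wx)^2-R^2=(1-w^2)(1-x^2-y^2)\ge0. \tag{8}$$

Hence $R+z\le1+wx+x+w=(1+w)(1+x)$. It follows that

$$\operatorname{Ent}(f)\ge\operatorname{tr}\mathbf A\log\mathbf A+\Big\langle\frac{Ay^2}{1+x}\Big\rangle\int_0^1\frac{w\,dw}{1+w}=\operatorname{tr}\mathbf A\log\mathbf A+\frac{c}{n^2}\Big\langle\frac{f'^2}f\Big\rangle,$$

which proves (3).

Equality forces $\mathbf A=\mathbf I$, that is, $f=1+a\cos(nt+t_0)$ with $0\le a\le1$. Then $x^2+y^2=a^2$, so (8) makes (3) strict when $0<a<1$. For $a\in\{0,1\}$, equality follows from (2). ■

*Remark 1.* The Fejér–Riesz factorization and Bernstein's inequality give $\langle f'^2/f\rangle\le n^2\langle f\rangle$. The theorem of [13] states that $\operatorname{Ent}(f)\ge c\langle f\rangle$ when $f=|h|^2$ and $h$ is nonconstant with all its zeros on the circle. For such $f$ it implies (3), and is stronger. For general $f$, the ratio $\operatorname{Ent}(f)/\langle f\rangle$ can be arbitrarily small, so this route is unavailable.

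The dynamics (FM) are a gradient flow of $\ell$ in the metric $dp^2/p$, so we measure the cost of changing power in that metric.

**Theorem 2.** *Let $\lambda\ge0$. The dynamics (FM) satisfy*

$$\operatorname{Reg}(T)+\lambda\int_0^T\frac{\dot p^2}{p}\,dt\le o(T)$$

*for every $q\in\mathcal B_\Omega$ and every $\mu>0$ if and only if $\lambda\Omega^2\le1-\log2$.*

*Proof:* For a periodic pair, (1) and Theorem 1 show that the left-hand side divided by $T$ is

$$-\operatorname{Ent}(p)+\lambda\langle\dot p^2/p\rangle\le(\lambda\Omega^2/c-1)\operatorname{Ent}(p).$$

Lemma 1 then gives sufficiency. Conversely, take $q=1+a\cos\Omega t$. The periodic response is a raised sinusoid of amplitude $a\mu/\sqrt{\mu^2+\Omega^2}$. By (2), the rate above tends to $\lambda\Omega^2-c$ as $a\uparrow1$ and $\mu\to\infty$. ■

### B. The competitive ratio

We next need a version of (3) for finite shifts. Define

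$$\varphi(\theta)=\frac1c\Big(\sqrt{1-\cos\theta}+\sqrt{\theta^2/2-1+\cos\theta}\Big)^2\le\frac{\theta^2}{2c}\Big(1+\frac{|\theta|}{\sqrt{12}}\Big)^2. \tag{9}$$

**Lemma 2.** *Let $f>0$ be as in Theorem 1, and put $I=n^{-2}\langle f'^2/f\rangle$. For every $s$, with $\theta=ns$,*

$$\sqrt{D_f(s)}\le\sqrt{(1-\cos\theta)\,I}+\sqrt{(\theta^2/2-1+\cos\theta)\operatorname{Ent}(f)/c}. \tag{10}$$

*In particular, $D_f(s)\le\varphi(ns)\operatorname{Ent}(f)$.*

The second step of the proof adapts the polar-derivative argument of Lei and Zhang. We use their Lemma 4.2 [13]: on $H^2$ functions $k=\sum_{j\ge1}k_jz^j$, multiplication by an analytic function bounded by $1$ in the disk does not increase $\sum_{j=1}^{n-1}\frac{n-j}{j}|k_j|^2$.

*Proof:* Assume $\langle f\rangle=1$.

*Step 1: factorizing $D_f$.* Let $a_j=f_j\overline{(\log f)_j}$, where subscripts denote Fourier coefficients. Then $D_f(s)=\sum_ja_j(1-e^{ijs})$ and $\sum_j j^2a_j=n^2I$. Put $J=n^{-1}\sum_j|j|a_j$.

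Since $D_f\ge0$ and $D_f(0)=0$, the Fejér–Riesz theorem gives

$$D_f(s)=|1-e^{is}|^2\,\Big|\sum\nolimits_{j=0}^{n-1}b_je^{ijs}\Big|^2 .$$

Comparing second derivatives at $0$ gives $|\sum b_j|^2=n^2I/2$. Averaging the even part of $D_f(s)/|1-e^{is}|^2$ gives $\sum|b_j|^2=nJ/2$.

Split $(b_j)$ into a constant vector and an orthogonal remainder, whose squared norm is $n(J-I)/2$. The corresponding remainder of $(e^{ijs})_j$ has squared norm $n-|\sum_je^{ijs}|^2/n$. Cauchy–Schwarz and $n^2(1-\cos s)\le\theta^2/2$ now yield

$$\sqrt{D_f(s)}\le\sqrt{(1-\cos\theta)I}+\sqrt{(\theta^2/2-1+\cos\theta)(J-I)} .$$

*Step 2: proof that $c(J-I)\le\operatorname{Ent}(f)$.* Write $f=|h|^2$, where $h=\sum_{j=0}^nh_jz^j$ has no zeros in the closed unit disk. Set

$$k=\frac{zh'}n,\qquad u=\frac kh,\qquad \nu=1-2\operatorname{Re}u,\qquad r=\frac u{1-u}.$$

Since $\operatorname{Re}\frac z{z-\zeta}<\frac12$ whenever $|z|<|\zeta|$, we have $\nu>0$ and $|r|<1$ on the closed disk. Also $r(0)=0$. Put

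$$P=\langle|k|^2\rangle,\qquad \Gamma=\sum\nolimits_j\frac{j(n-j)}{n^2}|h_j|^2,\qquad N=\operatorname{Re}\langle fu^2\rangle .$$

From $\log f=2\operatorname{Re}\log h$ we get $f'/f=-2n\operatorname{Im}u$ and $J=2\operatorname{Re}\langle fu\rangle$. Therefore

$$I=2P-2N,\quad J=2P+2\Gamma,\quad\langle f\nu\rangle=1-J,\quad\langle f\nu(1-\nu)\rangle=2\Gamma-2N. \tag{11}$$

The positive function $1+\operatorname{Re}r=\frac12(1+\nu)|1+r|^2$ has mean one. By Gibbs' inequality,

$$\operatorname{Ent}(f)\ge\big\langle f\log\tfrac{1+\nu}2\big\rangle+\langle f\log|1+r|^2\rangle . \tag{12}$$

For the first term, $\log(1+\nu)/\nu=\int_0^1(1+\xi\nu)^{-1}d\xi$ is convex in $\nu$. Its tangent at $\nu=1$ gives $\log(1+\nu)\ge\nu\log2+(\log2-\frac12)\nu(1-\nu)$. By (11),

$$\big\langle f\log\tfrac{1+\nu}2\big\rangle\ge-J\log2+(1-2c)(\Gamma-N). \tag{13}$$

For the second term, use $u=r/(1+r)$ and expand in powers of $r$:

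$$\log(1+r)=u+\tfrac12u^2(1+S),\qquad S=-\sum_{m\ge1}\frac{4(-r)^m}{m(m+1)(m+2)}.$$

The absolute values of the coefficients of this series sum to one, so $|S|\le1$.

Let $B(z)=z^n\overline{h(1/\bar z)}/h(z)$, which is analytic and bounded by $1$ in the disk, and put $\tilde k=SBk$. On the circle $fu^2S=z^{-n}k\tilde k$, so

$$\langle fu^2S\rangle=\sum\nolimits_{j=1}^{n-1}k_{n-j}\tilde k_j .$$

Cauchy–Schwarz bounds the modulus of this sum by $P$. With the weights $(n-j)/j$ and the lemma quoted above, it also bounds it by $\sum_{j=1}^{n-1}\frac{n-j}j|k_j|^2=\Gamma$. Hence

$$\langle f\log|1+r|^2\rangle\ge J+N-\min(P,\Gamma). \tag{14}$$

Combining (11)–(14),

$$\operatorname{Ent}(f)\ge c(J-I)+2cP+(1-2c)\Gamma-\min(P,\Gamma)\ge c(J-I),$$

because $0<2c<1$. This proves (10), and the last assertion follows from Theorem 1. ■

We can now quantify the advantage of FM. Let $\omega$ be the bandwidth times the mean lag of the algorithm: $\omega=\Omega/\mu$ for (FM), and $\omega=\Omega\tau/\beta$ for (DFM).

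**Theorem 3.** *For both (FM) and (DFM), the competitive ratio on $\mathcal B_\Omega$ satisfies*

$$\mathrm{CR}\le\frac{\omega^2(1+\omega)^2}{2(1-\log2)}. \tag{15}$$

*The constant is optimal: as $\omega\to0$, uniformly in $\beta$,*

$$\mathrm{CR}=\frac{\omega^2}{2(1-\log2)}\,(1+O(\omega)).$$

*Moreover, (FM) has $\mathrm{CR}\le\omega^2/(\omega^2+c)<1$ for every $\omega$.*

*Proof:* We treat both dynamics together. For (FM), set $\beta=0$ and omit the term $D_p(\tau)/\beta$.

For a periodic pair, $p(t)=\mathbb E\,q(t-Z)$. Here $Z$ is exponential with mean $1/\mu$ for (FM), and $Z/\tau$ is geometric on $\{1,2,\dots\}$ with mean $1/\beta$ for (DFM). In either case $V=\Omega(\mathbb EZ-Z)$ satisfies

$$\mathbb EV^2=(1-\beta)\omega^2,\qquad \mathbb EV^4=(1-\beta)(9-9\beta+\beta^2)\omega^4\le9(1-\beta)\omega^4 .$$

By (1),

$$L/T=\operatorname{Ent}(q)-\operatorname{Ent}(p)+D_p(\tau)/\beta. \tag{16}$$

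Gibbs' inequality gives $\langle p\log p\rangle\ge\langle p\log q(\cdot-\mathbb EZ)\rangle$. Together with Lemma 2, (9) and Minkowski's inequality, this yields

$$\operatorname{Ent}(q)-\operatorname{Ent}(p)\le\mathbb E\,D_q(\mathbb EZ-Z)\le\mathbb E\,\varphi(V)\operatorname{Ent}(q)\le(1-\beta)\frac{\omega^2(1+\omega)^2}{2c}\operatorname{Ent}(q).$$

Joint convexity of $d$ gives $D_p(\tau)\le D_q(\tau)$, so

$$\frac{D_p(\tau)}\beta\le\frac{\varphi(\beta\omega)}\beta\operatorname{Ent}(q)\le\beta\,\frac{\omega^2(1+\omega)^2}{2c}\operatorname{Ent}(q).$$

Adding these bounds proves (15).

For the lower bound, take $q=1+a\cos\Omega t$ and let $a\uparrow1$, so that $\operatorname{Ent}(q)\to c$. Put $\kappa=2(1-\cos\beta\omega)/\beta^2$, with $\kappa=\omega^2$ for (FM). The amplitude of $p$ tends to $\sqrt{1-\delta^2}$, where

$$\delta^2=\frac{(1-\beta)\kappa}{1+(1-\beta)\kappa}.$$

By (2) and (16), the loss rate tends to

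$$\delta-\log(1+\delta)+\tfrac12\beta\kappa(1-\delta)=\tfrac12\omega^2+O(\omega^3).$$

Finally, for (FM) we have $d(q,p)\le(q-p)^2/p=\dot p^2/(\mu^2p)$. Theorem 1 and (1) give $L\le(\omega^2/c)(L^*-L)$, which is the last claim. ■

*Remark 2.* For $\beta=1$, the loss rate (16) is simply $D_q(\tau)$. Hence, with $\theta=\Omega\tau$,

$$(1-\cos\theta)/c\le\mathrm{CR}\le\varphi(\theta). \tag{17}$$

### C. The critical step size

The continuous-time dynamics have no regret at any adaptation rate. The framed dynamics behave differently: on band-limited demands, they have linear regret when the step size is too *small*.

**Theorem 4.** *Consider (DFM) on $\mathcal B_\Omega$, with $\theta=\Omega\tau\le\pi$.*

*(a) If $\beta\ge\varphi(\theta)$, there is no regret. In particular, this holds for $\beta=1$ and $\theta\le2/3$.*

*(b) If $\beta<2(1-\cos\theta)$, or if $\beta=1$ and $\theta>\arccos(\log2)=0.8049\ldots$, then some demand causes linear regret.*

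*(c) For every $\varepsilon>0$ there is $\theta_0>0$ such that there is no regret whenever $\theta\le\theta_0$ and $(1+\varepsilon)\theta^2\le\beta\le1$.*

*Thus the critical step size is $(1+o(1))\theta^2$ as $\theta\to0$.*

*Proof:* Part (a) follows from (1) and Lemma 2 applied to $p$. The function $\varphi$ increases on $[0,\pi]$, and $\varphi(2/3)<0.996$.

For (b), take $q=1+a\cos\Omega t$. By (1) and (2), the regret rate is

$$\frac{(1-\cos\theta)(1-\delta)}\beta-\Big(1-\delta+\log\frac{1+\delta}2\Big),$$

where $\delta$ corresponds to the amplitude of $p$. As $a\to0$, the expression in parentheses is asymptotic to $(1-\delta)/2$, which gives the first condition. For $\beta=1$ and $a\uparrow1$, the rate tends to $\log2-\cos\theta$.

For (c), note that $\varphi(\theta)\le2\theta^2$ for small $\theta$. By (a), we may therefore assume $\beta\le2\theta^2$. Rescale so that $p$ has period $2\pi$, mean one and degree at most $n$, with $\theta=n\tau$. Since $q>0$,

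$$p(t+\tau)\ge\varrho\,p(t),\qquad\varrho=1-2\theta^2. \tag{18}$$

We claim that, uniformly over such $p$,

$$I:=n^{-2}\langle p'^2/p\rangle\le(2+o(1))\operatorname{Ent}(p)\quad\text{as }\theta\to0. \tag{19}$$

Given (19), the bound (10) yields $D_p(\tau)\le(1+o(1))\theta^2\operatorname{Ent}(p)$, and (c) follows from (1) and Lemma 1.

To prove (19), use the coordinates (6) for $p$. From (5), and (7) with $\phi=\pm\pi/2$,

$$\operatorname{Ent}(p)\ge\int_0^1\langle A(|y|-u)_+\rangle\,du=\tfrac12\langle Ay^2\rangle .$$

Fix $\eta\in(0,1)$. Split $I=\langle Ay^2/(1+x)\rangle$ according to whether $1+x\ge\eta^2$, and use $y^2/(1+x)\le2$ on the remaining set. This gives

$$I\le\frac2{\eta^2}\operatorname{Ent}(p)+\frac2{\eta(1-\eta)}\langle(\eta A-p)_+\rangle. \tag{20}$$

The Fourier series of $(1-|\xi|/\theta)_+$ on $[-\pi,\pi]$ expresses the Fejér mean as an average over frames:

$$A(t)=\sum_{j\in\mathbb Z}w_j\,p(t+j\tau),\qquad w_0=\frac\theta{2\pi},\qquad w_j=\frac{1-\cos j\theta}{\pi\theta j^2}\quad(j\ne0).$$

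These weights are nonnegative and sum to one. Hence $\langle(\eta A-p)_+\rangle\le\sum_jw_jE_j(\eta)$, where

$$E_j(\eta)=\big\langle(\eta\,p(\cdot+j\tau)-p)_+\big\rangle .$$

We bound $E_j$ in two ways. First, if $\eta a>b\ge0$, then

$$(1-\sqrt\eta)^2a\le(\sqrt a-\sqrt b)^2\le2d(a,1)+2d(b,1).$$

Thus $E_j(\eta)\le C_\eta\operatorname{Ent}(p)$ for all $j$.

Second, let $M$ be the largest integer with $\varrho^M\ge\sqrt\eta$, so that $M$ is of order $\theta^{-2}$. By (18), $E_j(\eta)=0$ for $-M\le j\le0$. For $0<j\le M$, put $m=\lfloor M/j\rfloor$. The sequence $a_i=\varrho^{-ij}p(t+ij\tau)$ is nondecreasing, so

$$\sum_{i=0}^{m-1}(\eta a_{i+1}-a_i)_+\le(\eta a_m-a_0)_+\le\big(\sqrt\eta\,p(t+mj\tau)-p(t)\big)_+ .$$

The first inequality follows by keeping the positive terms and using $\eta a_{i+1}\le a_{i'}$ for $i'>i$. Each term on the left has average at least $E_j(\eta)$, so $mE_j(\eta)\le E_{mj}(\sqrt\eta)$.

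Together, these estimates give $E_j(\eta)\le C'_\eta\min(1,|j|\theta^2)\operatorname{Ent}(p)$ for all $j$. Therefore

$$\langle(\eta A-p)_+\rangle=O_\eta\big(\theta\log(1/\theta)\big)\operatorname{Ent}(p).$$

Inserting this in (20), and letting first $\theta\to0$ and then $\eta\uparrow1$, proves (19). ■

*Remark 3.* Averaging over the clock offset cannot be dropped from (a). Suppose that the sampling times are fixed and $\beta=1$. Choose a slow demand $1+a\cos(\Omega't+t_0)$ whose minima all fall on sampling times. The loss in the frame after each minimum diverges as $a\uparrow1$.

## IV. Numerical Results

We evaluate the bounds for the carrier frequency ($2.5$ GHz) and frame length ($\tau=5$ ms) used in [4]. We take the first scenario of Section II, with a static direct link and interference paths whose Doppler shifts correspond to a speed $v$. Then $\theta\approx0.1454\,v$, with $v$ in km/h. This differs from the simulations of [4], in which the direct links fade as well. The entries below are values of the formulas in Theorem 4 and (17), not simulation results.

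| $v$ (km/h) | $\theta$ | Linear regret possible for $\beta\le$ | No regret for $\beta\ge$ | CR at $\beta=1$ |
|---|---|---|---|---|
| 1 | 0.145 | 0.021 | 0.038 | 0.034 to 0.038 |
| 2 | 0.291 | 0.084 | 0.161 | 0.136 to 0.161 |
| 3 | 0.436 | 0.187 | 0.388 | 0.305 to 0.388 |
| 4 | 0.582 | 0.329 | 0.734 | 0.536 to 0.734 |

At $3$ km/h, the classical iteration incurs at most $39\%$ of the excess loss of the best fixed power, for any number and strength of interfering paths. It has no regret up to $4.5$ km/h. At $5.6$ km/h, two equally strong paths with opposite Doppler shifts already cause linear regret when the noise is weak enough.

## V. Conclusions

We examined the margin by which FM power control outperforms the best fixed power under band-limited demands. The continuous-time margin equals the entropy of the power trajectory, and Theorem 1 bounds this entropy sharply from below by the trajectory's Fisher information. This determines the ramping price that FM can afford at all adaptation rates. With the finite-lag estimates, it also determines the leading terms of the competitive ratio and of the critical step size for slow variations.

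We did not determine the exact no-regret threshold at $\beta=1$. Theorem 4 places it between $2/3$ and $\arccos(\log2)$, and we conjecture that the upper value is correct. Fading direct links and maximum power constraints also remain open, since both take the power trajectory outside the band-limited class.

## References

[1] G. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence," *IEEE Trans. Veh. Technol.*, vol. 42, no. 4, pp. 641–646, 1993.

[2] R. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, pp. 1341–1347, 1995.

[3] T. Holliday, N. Bambos, P. Glynn, and A. Goldsmith, "Distributed power control for time varying wireless networks: Optimality and convergence," in *Allerton Conference on Communication, Control, and Computing*, 2003.

[4] I. Stiakogiannakis, P. Mertikopoulos, and C. Touati, "No regrets: Distributed power control under time-varying channels and QoS requirements," in *Allerton Conference on Communication, Control, and Computing*, 2014.

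[5] J. Dams, M. Hoefer, and T. Kesselheim, "Convergence time of power-control dynamics," *IEEE J. Sel. Areas Commun.*, vol. 30, no. 11, pp. 2231–2237, 2012.

[6] I. Stiakogiannakis, P. Mertikopoulos, and C. Touati, "Adaptive power allocation and control in time-varying multi-carrier MIMO networks," arXiv:1503.02155, 2015.

[7] E. V. Belmega, P. Mertikopoulos, R. Negrel, and L. Sanguinetti, "Online convex optimization and no-regret learning: Algorithms, guarantees and applications," arXiv:1804.04529, 2018.

[8] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003.

[9] T. Yang, L. Zhang, R. Jin, and J. Yi, "Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient," arXiv:1605.04638, 2016.

[10] C. Guzmán, N. Mehta, and A. Mortazavi, "Best-case lower bounds in online learning," arXiv:2106.12688, 2021.

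[11] L. Andrew, S. Barman, K. Ligett, M. Lin, A. Meyerson, A. Roytman, and A. Wierman, "A tale of two metrics: Simultaneous bounds on competitiveness and regret," in *COLT*, 2013.

[12] J. Agler and J. E. McCarthy, "The Krzyż conjecture and an entropy conjecture," *J. Anal. Math.*, vol. 144, pp. 207–226, 2021.

[13] J. Lei and T. Zhang, "Proof of the Agler–McCarthy entropy conjecture," arXiv:2605.03949, 2026.

[14] T. Zhang, "Baernstein's quasi-norm monotonicity conjecture for polynomials with unimodular zeros," arXiv:2610.02009, 2026.

[15] P. E. Frenkel, "Integral formula for quantum relative entropy implies data processing inequality," *Quantum*, vol. 7, p. 1102, 2023.

[16] Q. I. Rahman and G. Schmeisser, *Analytic Theory of Polynomials*. Oxford University Press, 2002.
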